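# A SHORT CONVERGENCE PROOF FOR QUANTIZED DISTRIBUTED MAX-VAR GENERALIZED CCA VIA THE SINE ADDITION FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`CuteMaxVar`, due to Shrestha and Fu, computes MAX-VAR generalized canonical correlation analysis (GCCA) from quantized messages. Its convergence theorem states that, with an explicit probability, the iterates approach a neighborhood of the optimal subspace at a geometric rate. The theorem assumes a contractive compressor, bounded gradient moments, approximately solved subproblems, an eigengap, and a nondegenerate start. This work gives a short, self-contained proof under the same assumptions, with the same rate, prefactor, and probability, and makes the radius of the neighborhood explicit. The main tool is a bound for orthogonal iterations that holds for noise of any size. It follows from one test vector and a weighted sine addition formula.

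***Index Terms*—** Distributed GCCA, error feedback, noisy orthogonal iterations, principal angles.

## 1. INTRODUCTION

*Generalized canonical correlation analysis* (GCCA) extracts a representation shared by several views of a data set. When the views reside at different nodes, communication can dominate the cost of computing it. Shrestha and Fu [1] addressed this by combining the alternating method of [2] with quantization and error feedback. Their main result, [1, Theorem 1], says that the resulting algorithm retains the rate of exact orthogonal iterations, up to an additive constant. The proof appears in the journal version [3], whose authors describe it as an analysis of noisy orthogonal iterations. (That proof was not examined in detail for this work.)

Such iterations are usually analyzed through the tangent of the largest principal angle; see [2, 4] and the recent accelerated analysis in [5]. The closest work, and the simplest argument known to us, is that of Hardt and Price [4, Lemma 2.3 and Theorem 2.4]. Their argument has to keep the denominator of the tangent away from zero. It therefore imposes two smallness conditions on the noise, maintains a lower bound on the cosine by induction, and absorbs the noise into the contraction factor. The stated factor is at best the fourth root of the eigenvalue ratio, whereas [1] asserts the ratio itself. On the other hand, [4] also handles iterates with extra columns, which are not needed here.

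In this work, we remove these steps by never forming the tangent. We cross-multiply the usual sine and cosine estimates and observe that the resulting inequalities compose, with their errors adding up. There is no smallness condition to verify, no region in which the iterates must stay, and no perturbed matrix to invert. Since only the sum of the noise norms enters, a single use of Markov's inequality finishes the proof. No lemma from [1–5] is invoked.

## 2. PROBLEM STATEMENT

Let $X_i\in\mathbb R^{J\times N_i}$, $i=1,\dots,I$, be views of full column rank, and let $K\le N_i$ and $K<J$. MAX-VAR GCCA minimizes $\sum_i\frac12\|X_iQ_i-G\|_{\rm F}^2$ over the $Q_i$ and over $G\in\mathbb R^{J\times K}$ with orthonormal columns. Write $X_i^\dagger=(X_i^\top X_i)^{-1}X_i^\top$ and
$$P=\sum_{i=1}^I X_iX_i^\dagger .$$
Let $\lambda_1\ge\dots\ge\lambda_J\ge0$ be the eigenvalues of $P$. Each summand is an orthogonal projector of rank at least $K$, so $1\le\lambda_K\le\lambda_1\le I$. Let $[U_1,U_2]$ be a corresponding orthogonal matrix of eigenvectors, where $U_1$ has $K$ columns. The range $\mathcal R(U_1)$ is the optimal subspace, and
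$$\operatorname{dist}(\mathcal R(G),\mathcal R(U_1))=\|U_2^\top G\|_2 .$$

**The algorithm.** Put $M_i^{(t)}=X_iQ_i^{(t)}$. `CuteMaxVar` keeps estimates $\widehat M_i^{(t)}$ and $\widehat G^{(t)}$ of $M_i^{(t)}$ and $G^{(t)}$, which are exact at $t=0$. In iteration $t$, node $i$ obtains $Q_i^{(t+1)}$ from $Q_i^{(t)}$ by $T$ stochastic gradient steps of size $\alpha$ on $\frac12\|X_iQ_i-\widehat G^{(t)}\|_{\rm F}^2$. Then, with a compressor $\mathcal C$,
$$
\begin{aligned}
\widehat M_i^{(t+1)}&=\widehat M_i^{(t)}+\mathcal C\big(M_i^{(t+1)}-\widehat M_i^{(t)}\big),\\
G^{(t+1)}&=UV^\top,\quad\text{where } U\Sigma V^\top \text{ is a thin SVD of } \textstyle\sum_i\widehat M_i^{(t+1)},\\
\widehat G^{(t+1)}&=\widehat G^{(t)}+\mathcal C\big(G^{(t+1)}-\widehat G^{(t)}\big).
\end{aligned}
$$

**The assumptions.** These are the hypotheses of [1, Theorem 1].

- **(A1)** For some $\delta\in(0,1]$, conditionally on its input $\Delta$, the compressor satisfies $\mathbb E\|\mathcal C(\Delta)-\Delta\|_{\rm F}^2\le(1-\delta)\|\Delta\|_{\rm F}^2$.
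- **(A2)** Every stochastic gradient has expected squared Frobenius norm at most $\sigma^2$.
- **(A3)** $\mathbb E\|Q_i^{(t+1)}-X_i^\dagger G^{(t)}\|_2\le\kappa$ for all $i$ and $t$.
- **(A4)** $\lambda_K>\lambda_{K+1}$, and $\cos\gamma:=\sigma_{\min}(U_1^\top G^{(0)})>0$.

In (A3) we have restored a transpose missing in [1]. In (A4) we give $\gamma$ its standard meaning, the largest initial principal angle. The initialization is regarded as fixed.

**The claim.** Let $\rho=\lambda_{K+1}/\lambda_K$ and $\omega=r\omega_1$, where
$$\omega_1=\kappa\sum_{i=1}^I\|X_i\|_2+\frac{2I\sqrt{(1-\delta)(T\alpha^2\sigma^2+2K)}}{\delta}.$$
Theorem 1 of [1] asserts that, with probability at least $1-\omega$,
$$\|U_2^\top G^{(r)}\|_2\le\rho^r\tan\gamma+C,\qquad C=\mathcal O\Big(\frac{\lambda_K}{\lambda_K-\lambda_{K+1}}\Big).\tag{1}$$

Read literally, (1) already holds with $C=1$, because the distance never exceeds one. That observation says nothing about the algorithm. We therefore derive (1) from a stronger bound whose radius is proportional to the noise level.

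## 3. PROPOSED APPROACH

### 3.1. The Orthogonal Iteration Viewpoint in [1, 2]

Define the noise in iteration $t$ by
$$
\begin{aligned}
E^{(t)}&=\sum_i\widehat M_i^{(t+1)}-PG^{(t)}\\
&=\sum_iX_i\big(Q_i^{(t+1)}-X_i^\dagger G^{(t)}\big)+\sum_i\big(\widehat M_i^{(t+1)}-M_i^{(t+1)}\big).
\end{aligned}\tag{2}
$$
Since $U\Sigma V^\top=G^{(t+1)}V\Sigma V^\top$, we have
$$\mathcal R\big(PG^{(t)}+E^{(t)}\big)\subseteq\mathcal R\big(G^{(t+1)}\big),\tag{3}$$
even if $\Sigma$ is singular.

Let $s_t=\|U_2^\top G^{(t)}\|_2$ and $c_t=\sqrt{1-s_t^2}$. By Pythagoras' theorem, every unit vector $x\in\mathcal R(G^{(t)})$ satisfies $\|U_2^\top x\|\le s_t$ and $\|U_1^\top x\|\ge c_t$, and some such vector attains both bounds. In particular, $s_0=\sin\gamma$ and $c_0=\cos\gamma$.

### 3.2. Proposed: An Angle Bound Without Tangents

**Lemma 1.** *For any matrices $G^{(t)}\in\mathbb R^{J\times K}$ with orthonormal columns and any $E^{(t)}$ satisfying (3),*
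$$c_0s_r-\rho^rs_0c_r\le\frac1{\lambda_K}\sum_{t=0}^{r-1}\|E^{(t)}\|_2 .\tag{4}$$

*Proof.* **One step.** Choose a unit vector $y\in\mathcal R(G^{(t+1)})$ with $\|U_2^\top y\|=s_{t+1}$ and $\|U_1^\top y\|=c_{t+1}$. By (3), requiring $(PG^{(t)}+E^{(t)})w$ to be a multiple of $y$ imposes $K-1$ homogeneous linear equations on $w\in\mathbb R^K$. Take a unit solution $w$, and put $x=G^{(t)}w$ and $e=E^{(t)}w$. Then $Px+e=\beta y$ for some scalar $\beta$. Applying $U_1^\top$ and $U_2^\top$ gives
$$\lambda_Kc_t\le|\beta|\,c_{t+1}+\|U_1^\top e\|,\qquad |\beta|\,s_{t+1}\le\lambda_{K+1}s_t+\|U_2^\top e\|.\tag{5}$$
Multiply the first inequality by $s_{t+1}$ and the second by $c_{t+1}$, and add. The terms in $\beta$ cancel, and by Cauchy–Schwarz the noise terms total at most $\|e\|$. Hence
$$B_t:=c_ts_{t+1}-\rho s_tc_{t+1}\le\|E^{(t)}\|_2/\lambda_K.\tag{6}$$

**Composition.** Let $D_t=c_0s_t-\rho^ts_0c_t$, so that $D_0=0$. Then
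$$D_{t+1}=(s_ts_{t+1}+\rho c_tc_{t+1})\,D_t+(c_0c_t+\rho^ts_0s_t)\,B_t.\tag{7}$$
Indeed, on the right side the four terms containing $s_tc_t$ cancel, and the other four sum to $(s_t^2+c_t^2)D_{t+1}$. Both coefficients lie in $[0,1]$, by Cauchy–Schwarz and $0\le\rho\le1$. Thus $D_{t+1}\le\max\{D_t,0\}+\|E^{(t)}\|_2/\lambda_K$, and (4) follows by induction. ∎

The two estimates in (5) are the familiar ones whose quotient is taken in [4, Eq. (2)]. The saving comes from combining them as in (6) and iterating with (7). For $\rho=1$, identity (7) is the sine addition formula.

### 3.3. Noise Under Error Feedback

The next step is the standard error-feedback recursion [6, 7], written for first moments as in, e.g., [8].

**Lemma 2.** *Under (A1)–(A3), for every $t$,*
$$\mathbb E\|E^{(t)}\|_2\le\nu:=\Big(\kappa+\frac{2T\alpha\sigma\sqrt{1-\delta}}{\delta}\Big)\sum_{i=1}^I\|X_i\|_2 .$$

*Proof.* Fix $i$, and let $q=\sqrt{1-\delta}$ and $z_t=\mathbb E\|\widehat M_i^{(t)}-M_i^{(t)}\|_{\rm F}$. By (A2),
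$$\mathbb E\|M_i^{(t+1)}-M_i^{(t)}\|_{\rm F}\le d:=T\alpha\sigma\|X_i\|_2.$$
With $\Delta=M_i^{(t+1)}-\widehat M_i^{(t)}$, we have $\widehat M_i^{(t+1)}-M_i^{(t+1)}=\mathcal C(\Delta)-\Delta$. So (A1) and Jensen's inequality give $z_{t+1}\le q\,\mathbb E\|\Delta\|_{\rm F}\le q(d+z_t)$. Since $z_0=0$,
$$z_t\le\frac{qd}{1-q}=\frac{q(1+q)d}{\delta}\le\frac{2qd}{\delta}.\tag{8}$$
Now bound the first sum in the second line of (2) by (A3), and the second sum by (8). ∎

### 3.4. Convergence Analysis

**Theorem 1.** *Assume (A1)–(A4), and let $r\ge1$ and $p\in(0,1)$. With probability at least $1-p$,*
$$\operatorname{dist}\big(\mathcal R(G^{(r)}),\mathcal R(U_1)\big)\le\tan(\gamma)\Big(\frac{\lambda_{K+1}}{\lambda_K}\Big)^r+\frac{r\nu}{p\,\lambda_K\cos\gamma}.\tag{9}$$
*In particular, (1) holds with probability at least $1-\omega$, with the following constant, which is independent of $r$ (here $0/0=0$):*
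$$C=\min\Big\{1,\ \frac{\nu/\omega_1}{\lambda_K\cos\gamma}\Big\}\le\frac{\lambda_K}{\lambda_K-\lambda_{K+1}}.\tag{10}$$

*Proof.* By Lemma 2 and Markov's inequality, $\sum_{t<r}\|E^{(t)}\|_2\le r\nu/p$ with probability at least $1-p$. Dividing (4) by $c_0$ and using $c_r\le1$ gives (9).

If $0<\omega<1$, take $p=\omega$ and use $s_r\le1$ to obtain (10). If $\omega\ge1$, there is nothing to prove. If $\omega=0$, then $\nu=0$, so the noise vanishes almost surely and (4) gives (1) with $C=0$. ∎

This completes the proof of [1, Theorem 1]. For $\kappa=0$ and $\delta=1$, the radius is zero and we recover the classical bound for exact orthogonal iterations [9].

The claimed dependence on the eigengap does not rely on the cap at one in (10). Comparing $\nu$ and $\omega_1$ term by term gives $\nu\le L\omega_1$, where $L=\max\{1,\sqrt T\max_i\|X_i\|_2\}$. Since $\lambda_K\ge1$,
$$\frac{\nu/\omega_1}{\lambda_K\cos\gamma}\le\frac{L}{\lambda_K\cos\gamma}\le\frac{L}{\cos\gamma}\cdot\frac{\lambda_K}{\lambda_K-\lambda_{K+1}}.\tag{11}$$
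The middle expression contains no eigengap at all.

## 4. VARIANTS AND EXAMPLES

Nothing in this section is needed for Theorem 1.

**Downlink error.** As in [1], (A3) measures accuracy against $G^{(t)}$, so $\kappa$ includes the effect of downlink quantization. If (A3) is instead assumed with $\widehat G^{(t)}$, then (2) gains the term $P(\widehat G^{(t)}-G^{(t)})$. The argument for (8) applies to $\widehat G^{(t)}$ with $d=2\sqrt K$, and $\|P\|_2\le I$. Theorem 1 therefore holds with $\nu$ increased by $4I\sqrt{K(1-\delta)}/\delta\le\sqrt2\,\omega_1$.

**Normalized start.** Suppose also that $\|M_i^{(0)}\|_{\rm F}\le\sqrt K$ for all $i$, and that $\omega<1$. Then (A3) gives $\mathbb E\|M_i^{(t)}\|_{\rm F}\le\sqrt K(1+\kappa\|X_i\|_2)\le2\sqrt K$ for all $t$. Using $d=4\sqrt K$ in (8) yields $\mathbb E\|E^{(t)}\|_2\le3\omega_1$. Hence (1) holds with $C=3/(\lambda_K\cos\gamma)$, whatever the scale of the data.

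**Uniformly bounded noise.** Suppose that (A4) holds and $\|E^{(t)}\|_2\le\varepsilon$ for all $t$. Let $g=\lambda_K-\lambda_{K+1}$ and $\varphi=\max\{\gamma,\pi/4\}$. Then, for every $r$,
$$s_r\le\rho^r\tan\gamma+\frac{\varepsilon}{g\cos^2\varphi}.$$
If $\varepsilon>g\sin\varphi\cos\varphi$, the last term exceeds one. Otherwise, (6) rules out $s_t\le\sin\varphi<s_{t+1}$, so $c_t\ge\cos\varphi$ for all $t$. Dividing (6) by $c_tc_{t+1}$ and summing the geometric series then gives the claim.

**Sharpness of Lemma 1.** Let $J=2$, $K=1$, $P=\operatorname{diag}(\lambda_1,0)$, and $c_0>0$. Let $G^{(1)}$ be any unit vector, and choose $E^{(0)}$ so that $PG^{(0)}+E^{(0)}$ is the orthogonal projection of $PG^{(0)}$ onto its span. Then $\|E^{(0)}\|_2=\lambda_1c_0s_1$, so (4) is an equality for $r=1$.

**Necessity of a scale factor.** Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $n\ge3$. Take $K=T=1$, $X_i=ne_1$, $Q_i^{(0)}=1+1/n$, exact gradients, and $\alpha=n^{-2}$. Then $G^{(0)}=e_1$, $\gamma=0$, and $(\lambda_1,\lambda_2)=(I,0)$. Let $\mathcal C$ be the identity, except that
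$$\mathcal C(-ne_1)=-(n+1)e_1+e_2.$$
Every gradient step solves its subproblem exactly. The first uplink input at each node is $-ne_1$, and all other inputs have norm at most $2$. Thus (A1)–(A4) hold with $1-\delta=2/n^2$, $\sigma=n^2$, and $\kappa=0$. It follows that $\omega_1=2\sqrt6\,In/(n^2-2)\to0$ as $n\to\infty$.

However, $G^{(1)}=e_2$, which is at distance one from the optimum. So, under (A1)–(A4) alone and with the $\omega$ of [1], one cannot in general take a $C<1$ depending only on the spectrum and $\gamma$. Since $I$ is arbitrary, one also cannot replace $L/(\lambda_K\cos\gamma)$ by an absolute multiple of $1/(\lambda_K\cos\gamma)$.

## 5. CONCLUSION

We proved the convergence theorem of Shrestha and Fu under its original assumptions, with its rate, prefactor, and probability unchanged and with an explicit radius. The argument consists of the one-step inequality (6), the identity (7), a scalar error-feedback recursion, and Markov's inequality. Lemma 1 uses only that $P$ is positive semidefinite with $\lambda_K>0$, so it also applies to other inexact orthogonal iterations on such matrices.
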